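# Noise2Block: Sharp Self-Supervised Bounds for Denoising beyond Blind Spots

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise2Same trains a denoiser on individual noisy images by minimizing an upper bound of the supervised loss. We show that its model-free bound never falls below the loss of the best blind-spot denoiser. We introduce *Noise2Block*, an explicit bound that needs no further assumption, is at least as tight for every denoiser, and can cross this barrier. We also determine the smallest self-supervised bound valid for all zero-mean, conditionally independent noise, and identify its minimizer. On smooth low-dimensional families of images with $m$ pixels, Noise2Block comes within $O(m^{-2})$ of an oracle that knows the noise variances. When the noise is Gaussian, it comes within $O(m^{-2})$ of the optimal supervised loss, whereas the objectives of Noise2Self, Noise2Same and UNSURE leave a gap of order at least $m^{-1}$.

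## 1 Introduction

Clean training images are unavailable in many imaging tasks. Blind-spot methods [1, 2, 3] avoid them by predicting each pixel from the others. They require only zero-mean noise that is independent across pixels, but they discard the measurement at the pixel being denoised.

Xie, Wang and Ji [4] proposed Noise2Same to use that measurement. Their main theorem bounds the supervised loss of an arbitrary denoiser by a reconstruction term and an invariance term. Later studies estimate the weight of the invariance term [5], or relax the blind-spot constraint when the noise belongs to a specified family [6, 7].

In this work, we ask how small a self-supervised bound can be when no noise family is specified. We first prove that the Noise2Same bound cannot certify any gain over the best blind-spot denoiser (Section 3). We then derive a stronger explicit bound and characterize the optimal one (Section 4). Finally, we prove quantitative separations from earlier methods (Section 5). All results concern population losses.

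## 2 Background and Related Studies

**Self-Supervised Denoising with Independent Noise.** Let $x\in\mathbb R^m$ be a noisy image with law $P$ and $\mathbb E\|x\|^2<\infty$.

**Definition 1.** A *model* for $P$ is a pair $(x,z)$ with $x\sim P$ in which the pixels are independent given $z$. Its clean image is $y=\mathbb E[x\mid z]$ and its noise is $n=x-y$. The model is *plain* if $z=y$.

Plain models include the zero-mean i.i.d. noise of [4] and signal-dependent noise such as Poisson noise. A denoiser is a Borel map $f\in L^2(P;\mathbb R^m)$, and its risk is $R(f)=\mathbb E\|f(x)-y\|^2$. Following [4], we bound

$$T(f):=R(f)+\mathbb E\|n\|^2=\mathbb E\|f(x)-x\|^2+2\,\mathbb E\langle f(x),n\rangle. \tag{1}$$

The last term vanishes if each $f_j$ depends only on the other pixels $x_{-j}$. We denote the best such *blind-spot* denoiser, its residual and its loss by

$$g_j=\mathbb E[x_j\mid x_{-j}]=\mathbb E[y_j\mid x_{-j}],\qquad e=x-g,\qquad V=\mathbb E\|e\|^2=T(g).$$

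The supervised optimum is $f^*=\mathbb E[y\mid x]$, with risk $R^*$.

**The Noise2Same Bound.** Let $J$ be a random set of $q$ pixels, independent of the data, that contains each pixel with probability $q/m$. Let $d_J$ be the change in $f(x)_J$ when $x_J$ is replaced by values generated without using $x_J$. Put

$$U_\lambda(f)=\mathbb E\|f(x)-x\|^2+\frac{2\lambda m}{\sqrt q}\,\mathbb E_J\|d_J\|_{L^2}. \tag{2}$$

Theorem 1 of [4] states $T\le U_1$ for *normalized* images, meaning $\operatorname{Var}(x_j)\le1$ for all $j$. Its Theorem 2 states $T\le U_\sigma$ for Gaussian noise of known level $\sigma$. Noise2Info [5] estimates an upper bound on $\sigma$ for use as the weight. The recent bound in [8] has a remainder that depends on the unobserved error of a pilot denoiser.

**Methods with a Noise Family.** With known noise variances, a blind-spot output can be improved by mixing it with the input [2, 3]. UNSURE [6] dispenses with the noise level but uses the noise family. For white Gaussian noise, its optimal denoiser has risk [6, Proposition 2]

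$$R_{\rm UNSURE}=\frac{R^*}{1-R^*/(m\sigma^2)}. \tag{3}$$

Learning to Recorrupt [7] extends this approach, provided that a learned class contains a recorruption compatible with the noise. For additive noise independent of the signal, the noise law is identifiable under tail and dependence conditions on the signal [9]. The validity of our bounds requires none of these conditions.

**Factor Analysis and Duality.** Bounding noise variance by a regression residual goes back to Guttman [10]. Its semidefinite refinement is minimum trace factor analysis [11, 12], and worst-case linear estimation in that setting appears in [13]. Noise2Block makes these semidefinite certificates depend on the image and applies them to nonlinear denoisers. Our optimality proof adapts concave envelopes over mixtures [14] and zero-mean penalties [15].

## 3 Analysis of the Noise2Same Bound

### 3.1 The Invariance Term: Can the Bound Fall below the Blind-Spot Loss?

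**Proposition 1.** *For every $f$ and $\lambda>0$,*

$$U_\lambda(f)\ge V-\frac mq\,\mathbb E_J\big(\|e_J\|_{L^2}-\lambda\sqrt q\big)_+^2. \tag{4}$$

*For normalized images, $U_1(f)\ge V+\|f-g\|_{L^2}^2$.*

Appendix A gives the proof. The derivation of (2) uses independence only to make $n_j$ uncorrelated with functions of the other pixels. The residual $e_j$ has the same property, so the bound cannot exclude that $g(x)$ is itself the clean image. This limits what the bound certifies, and does not contradict the empirical gains in [4].

### 3.2 Pairs of Pixels: Is the Blind-Spot Loss a True Barrier?

Noise values at different pixels are also uncorrelated with each other, whereas blind-spot residuals need not be. This observable difference already gives an improvement.

**Proposition 2.** *Let $m$ be even and $V>0$. Partition the pixels into pairs $J=\{i,j\}$, and set*

$$\gamma_J=\mathbb E[e_ie_j\mid x_{J^c}],\qquad \rho=\frac2V\sum_J\mathbb E|\gamma_J|,\qquad s=\frac\rho6 .$$

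*Let $Y_J$ be the symmetric $2\times2$ matrix with unit diagonal and off-diagonal entry $\operatorname{sign}\gamma_J\in\{\pm1\}$. Then the denoiser*

$$f_J=x_J-(1+s)(I+2sY_J)^{-1}e_J$$

*satisfies $R(f)\le R(g)-\rho^2V/6$ in every model for $P$.*

This denoiser is determined by the law of the noisy images. Its guarantee follows from the general bound below.

## 4 The Proposed Noise2Block Method

### 4.1 Noise2Block: A Self-Supervised Upper Bound with Matrix Weights

A *critic* assigns two objects to each mask $J$:

- a bounded positive semidefinite $q\times q$ matrix $S=S_J(x_{J^c})$;
- a square-integrable vector $b=b_J(x)$ whose entry $b_j$ does not depend on $x_j$, for each $j\in J$.

The vector $b$ may also use independent random values. Let $\operatorname{diag}(S)$ be the diagonal part of $S$, and write

$$\|r\|_{S^{-1}}^2=\sup_w\,\big(2\langle r,w\rangle-w^\top Sw\big),$$

which equals $r^\top S^{-1}r$ for invertible $S$. The Noise2Block loss is

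$$\mathcal L(f;b,S)=\mathbb E\|f(x)-x\|^2+\frac m{2q}\,\mathbb E_J\,\mathbb E\|r_J\|_{S^{-1}}^2,\qquad r_J=f(x)_J-b+\operatorname{diag}(S)\,x_J. \tag{5}$$

**Theorem 1.** *For every model, denoiser and critic,*

$$\mathcal L(f;b,S)=T(f)+\frac m{2q}\,\mathbb E_J\,\mathbb E\|r_J-2Sn_J\|_{S^{-1}}^2\ \ge\ T(f). \tag{6}$$

*Let $\mathcal L(f)=\inf_{b,S}\mathcal L(f;b,S)$. For normalized images, $\mathcal L(f)\le U_1(f)$ for every $f$.*

Appendix B proves Theorem 1 and Proposition 2. Every critic gives a valid bound, so the denoiser and the critic can be trained by joint minimization. The choice $S=sI$ already recovers the Noise2Same bound. The off-diagonal entries of $S$ exploit the absence of correlation between noise values.

### 4.2 Analysis of the Best Possible Bound

Any upper bound of $T(f)$ computed from $P$ must hold in every model for $P$. We show that a richer critic reaches this limit.

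A *box* is a triple $\zeta=(\alpha,u,\beta)$ of vectors in $\mathbb R^m$ with $\alpha\le u\le\beta$. Its vertices are the points $x$ with $x_j\in\{\alpha_j,\beta_j\}$ for all $j$. A *box critic* is a Borel map $b(x,\zeta)\in\mathbb R^m$ whose entry $b_j$ does not depend on $x_j$. Define

$$\ell_b(x)=\sup_{\zeta:\ x\text{ is a vertex of }\zeta}\langle f(x)-b(x,\zeta),\,x-u\rangle,$$

$$\mathcal L^\star(f)=\mathbb E\|f(x)-x\|^2+2\inf_b\,\mathbb E\,\ell_b(x).$$

**Theorem 2.** *For every $P$ with finite second moment, the following hold.*

*(a) For every denoiser $f$,*

$$\mathcal L^\star(f)=\sup_{\text{models for }P}T(f)=\sup_{\text{plain models for }P}T(f).$$

*Thus $\mathcal L^\star$ is the smallest self-supervised upper bound valid for all plain models.*

*(b) The posterior means $\mathbb E[y\mid x]$ of all models for $P$ form a closed convex set in $L^2(P)$. The projection $f^\circ$ of $g$ onto this set is the unique minimizer of $\mathcal L^\star$, and $\mathcal L^\star(f^\circ)=V-\|g-f^\circ\|_{L^2}^2$. In every model,*

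$$R(f^\circ)\le R(g)-\|g-f^\circ\|_{L^2}^2 .$$

*(c) We have $f^\circ=g$ if and only if some model for $P$ has $R(g)=0$.*

Appendix C gives the proof. For normalized images, Theorems 1 and 2 yield

$$T(f)\le\mathcal L^\star(f)\le\mathcal L(f)\le U_1(f).$$

By (c), a gain over blind spots can be certified unless the data admit a model in which the blind-spot denoiser makes no error.

The optimality in (a) refers to a class that includes signal-dependent noise. Knowing that the noise is additive and i.i.d. may permit smaller bounds.

## 5 Comparisons with Baselines

The loss $\mathcal L^\star$ contains an inner maximization. We now show that the explicit loss $\mathcal L$ suffices in two settings. The assumptions below are used only in the analysis, and the loss (5) is unchanged.

### 5.1 Gaussian Images

**Theorem 3.** *Let $P=N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $q=m$. Then*

$$\min_f\mathcal L(f)=\min_f\mathcal L^\star(f)=\max_{D\text{ diagonal},\ 0\preceq D\preceq\Sigma}\ \operatorname{tr}\big(2D-D\Sigma^{-1}D\big).$$

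*If $y$ is Gaussian with a singular circulant covariance and the noise is white Gaussian, then $f^*$ is the unique minimizer of $\mathcal L$, and $\mathcal L(f^*)=T(f^*)$. In this case, Noise2Self and UNSURE both have the risk (3), and its ratio to $R^*$ can be arbitrarily close to $m$.*

Appendix D gives the proof.

### 5.2 Nonlinear Image Families

Let $y=\Phi(\theta)$, where $\theta$ has an arbitrary law on a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior. Partition the pixels into at least two blocks of size $q$, and let $J$ be a uniformly chosen block. For a constant $B\ge1$, assume the following.

- **(A1) Smoothness.** Each $\Phi_j$ is $C^2$. The diameter of $\Theta$, $\|\nabla\Phi_j\|$ and $\|\nabla^2\Phi_j\|$ are at most $B$.
- **(A2) Redundancy.** For all $\theta,\theta'$, at least $3/4$ of the pixels in each block satisfy $|\Phi_j(\theta)-\Phi_j(\theta')|\ge\|\theta-\theta'\|/B$.
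- **(A3) Regular noise.** Given $\theta$, the pixels are independent. The law $Q_{j,\theta}$ of $x_j$ has mean $\Phi_j(\theta)$, variance at least $1/B$ and sixth central moment at most $B$. Moreover, $\chi^2(Q_{j,\theta}\|Q_{j,\theta'})\le B\|\theta-\theta'\|^2$.

An example is the shifted pattern $\Phi_j(\theta)=2+\cos(\theta+2\pi j/q)$ on $[0,\pi]$, with Gaussian, Laplace, Poisson or Poisson–Gaussian noise.

Our benchmark is the best denoiser whose $j$th output is affine in $x_j$:

$$f^{\rm or}_j=g_j+\frac{\tau_j^2}{v_j}\,e_j,\qquad \tau_j^2=\operatorname{Var}(y_j\mid x_{-j}),\qquad v_j=\operatorname{Var}(x_j\mid x_{-j}).$$

This oracle performs the variance-based post-processing of [2, 3] with exact variances.

**Theorem 4.** *Assume (A1)–(A3) and $q\ge8B^{10}$. There are constants $c,C>0$, depending only on $k,B,q$, such that:*

*(a) $\inf_f\mathcal L(f)\le T(f^{\rm or})+Cm^{-2}$. Hence every $\varepsilon$-minimizer $f$ of $\mathcal L$ has $R(f)\le R(f^{\rm or})+Cm^{-2}+\varepsilon$.*

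*(b) If the noise is additive Gaussian, possibly with different variances at different pixels, then $R(f^{\rm or})\le R^*+Cm^{-2}$.*

*(c) If $\theta$ has density at least $1/B$ on a ball of radius $1/B$, then $R^*\ge c$ and $V-T(f^{\rm or})\ge c/m$.*

*(d) For white Gaussian noise, any $\lambda\ge\sigma$, any mask distribution in (2) and any $f$,*

$$U_\lambda(f)-T(f^{\rm or})\ge\tfrac34\big(V-T(f^{\rm or})\big)-Cm^{-2}.$$

Appendix E gives the proof. Under the density condition in (c), Noise2Block closes all but an $O(1/m)$ fraction of the gap between blind spots and the oracle. The Noise2Same bound asymptotically closes at most one quarter of it, even when given the exact noise level.

**Table 1.** Optimal value of each objective minus $T(f^*)$, in the setting of Theorem 4(c) with white Gaussian noise and large $m$.

| Objective | Noise information used | Gap |
|---|---|---|
| Noise2Self [2] | zero mean, independence | $\Omega(m^{-1})$ |
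| Noise2Same, $\lambda=1$, normalized [4] | zero mean, independence | $\Omega(m^{-1})$ |
| Noise2Same, any $\lambda\ge\sigma$ [4, 5] | also a bound on $\sigma$ | $\Omega(m^{-1})$ |
| UNSURE [6] | Gaussian family | $\Omega(m^{-1})$ |
| **Noise2Block** | zero mean, independence | $O(m^{-2})$ |

## 6 Conclusion and Future Work

We strengthened the Noise2Same bound so that it certifies gains over blind spots without a noise model, and we characterized the best bound of this kind. The constants in Theorem 4 are crude, and its intrinsic dimension is fixed. Growing dimension, finite-sample guarantees and experiments with trained networks remain for future work.

## Broader Impact

Guarantees that need no clean images are useful in microscopy and medical imaging. Ours depend on conditional independence and can fail for correlated noise. They control average error and do not ensure that rare structures are preserved.

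## Appendix A: Proof of Proposition 1

We may assume that $U_\lambda(f)$ is finite. The masked output $f(x)_J-d_J$ does not use $x_J$, so its $L^2$ distance to $x_J$ is at least $\|e_J\|_{L^2}$. Therefore

$$\|f(x)_J-x_J\|_{L^2}\ge\big(\|e_J\|_{L^2}-\|d_J\|_{L^2}\big)_+ .$$

For $a,l\ge0$, we have $\min_{t\ge0}[(a-t)_+^2+2lt]=a^2-(a-l)_+^2$. Take $a=\|e_J\|_{L^2}$ and $l=\lambda\sqrt q$, multiply by $m/q$, and average over $J$. This gives (4).

The residual $e_j$ is orthogonal to both $g_j$ and the masked output. Hence

$$\mathbb E\|f(x)-x\|^2=V+\|f-g\|_{L^2}^2-\frac{2m}q\,\mathbb E_J\,\mathbb E\langle d_J,e_J\rangle .$$

Normalization gives $\|e_J\|_{L^2}\le\sqrt q$, and Cauchy–Schwarz gives the second claim. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** Fix $J$. Since $\mathbb E[n_j\mid z,x_{-j}]=0$, we have $\mathbb E\langle b,n_J\rangle=0$. Given $(z,x_{J^c})$, both $S$ and $y$ are fixed, and the entries of $n_J$ are independent and centered. Thus

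$$\mathbb E\langle\operatorname{diag}(S)x_J,n_J\rangle=\sum_{j\in J}\mathbb E\,S_{jj}n_j^2=\mathbb E\,n_J^\top Sn_J .$$

It follows that $\mathbb E\langle f(x)_J,n_J\rangle=\mathbb E[\langle r_J,n_J\rangle-n_J^\top Sn_J]$. Shifting $w$ by $2n_J$ in the definition of $\|\cdot\|_{S^{-1}}$ gives

$$\|r_J\|_{S^{-1}}^2=\|r_J-2Sn_J\|_{S^{-1}}^2+4\big(\langle r_J,n_J\rangle-n_J^\top Sn_J\big).$$

Take expectations, multiply by $m/(2q)$, average over $J$, and use (1). This proves (6).

For the comparison, take $S=sI$ and $b=f(x)_J-d_J+sg_J$, where $s>0$ depends only on $J$. Then $r_J=d_J+se_J$, and

$$\inf_{s>0}\frac{\mathbb E\|d_J+se_J\|^2}{2s}=\|d_J\|_{L^2}\|e_J\|_{L^2}+\mathbb E\langle d_J,e_J\rangle\le2\sqrt q\,\|d_J\|_{L^2}.$$

Multiplying by $m/q$ and averaging gives $\mathcal L(f)\le U_1(f)$. ∎

**Proof of Proposition 2.** Let $J$ be a uniformly chosen pair. Take $S=sY_J$ and $b=(1+s)g_J$, and put $w=x_J-f_J$. Then $r_J=(1+s)e_J-w=2Sw$. The pair contributes to (5) the expectation of

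$$\|w\|^2+2w^\top Sw=(1+s)^2\,e_J^\top(I+2sY_J)^{-1}e_J .$$

Since $Y_J^2=2Y_J$, the inverse equals $I-\frac{2s}{1+4s}Y_J$. Also, $\sum_J\mathbb E\,e_J^\top Y_Je_J=(1+\rho)V$. Substituting $\rho=6s$ gives

$$\frac{\mathcal L(f;b,S)}V=\frac{(1+s)^2(1+2s-12s^2)}{1+4s}=1-6s^2-\frac{s^2(1-2s+12s^2)}{1+4s}\le1-\frac{\rho^2}6 .$$

Now use (6) and $T(g)=V$. ∎

The following construction is used in Appendices D and E.

**Lemma 1.** *Fix $J$. Let $a,\mu\in\mathbb R^q$ and $Y\succeq0$ be bounded functions of $x_{J^c}$ with $Y_{jj}\ge a_j$. Suppose that $f_j(x)-a_jx_j$ does not depend on $x_j$ for $j\in J$. Then some critic satisfies*

$$\|r_J\|_{S^{-1}}^2\le4(x_J-\mu)^\top Y(x_J-\mu).$$

*If $Y_{jj}=a_j$ for all $j$, it also satisfies $\|r_J-2Sn_J\|_{S^{-1}}^2=4(y_J-\mu)^\top Y(y_J-\mu)$.*

*Proof.* Obtain $S$ from $Y$ by adding $Y_{jj}-a_j$ to the $j$th diagonal entry. Set

$$b=f(x)_J+\operatorname{diag}(S)x_J-2Y(x_J-\mu).$$

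The coefficient of $x_j$ in $b_j$ is $a_j+(2Y_{jj}-a_j)-2Y_{jj}=0$, so this is a critic. We have $r_J=2Y(x_J-\mu)$ and $S\succeq Y$, which gives the first claim. In the second case $S=Y$ and $r_J-2Sn_J=2Y(y_J-\mu)$. ∎

## Appendix C: Proof of Theorem 2

A model is described by a law $\pi$ on product measures $Q$ with $\int Q\,d\pi=P$. If $x,x'$ are drawn independently from the same $Q\sim\pi$, then $\mathbb E\langle f(x),n\rangle=\mathbb E\langle f(x),x-x'\rangle$. Let $\Psi_f(P)$ be the supremum of this quantity over $\pi$.

We use the following compactness fact. Suppose that $P_i\to P'$ weakly, that $\|x\|$ is uniformly integrable under the $P_i$, and that $\pi_i$ is a model for $P_i$. The $\pi_i$ are tight because their mean measures are tight. Product measures form a weakly closed set, so a subsequence converges to a model for $P'$. Along it, the laws of $(x,x')$ converge weakly. Consequently, $\mathbb E\langle\varphi(x),x\rangle$ and $\mathbb E\langle\varphi(x),x'\rangle$ converge for every bounded continuous $\varphi$.

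**Step 1: Validity.** Let $Q_\zeta$ be the product law with mean $u$ on the vertices of $\zeta$. Every integrable law on $\mathbb R$ is a mixture of laws with the same mean and at most two support points, and the mixture can be chosen measurably [16, Chapter 14]. Applying this to each pixel, we may assume that $z=\zeta$, $y=u$ and $x\mid\zeta\sim Q_\zeta$, without changing the law of $(x,y)$.

The function $\ell_b$ is nonnegative, as the box $(x,x,x)$ shows. It is universally measurable because its strict superlevel sets are projections of Borel sets. Given $\zeta$, expectations are finite sums and $\langle b(x,\zeta),x-u\rangle$ has mean zero. Hence $\mathbb E[\langle f(x),n\rangle\mid\zeta]\le\mathbb E[\ell_b(x)\mid\zeta]$, and so $\Psi_f(P)\le\mathbb E\ell_b$.

**Step 2: Duality.** Let $\tilde f$ be bounded and continuous. Pair the signed measures having finite first moment with the continuous functions of at most linear growth. The probability measures form a closed convex subset, on which the resulting weak topology is the Wasserstein-1 topology.

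On this subset, $\Psi_{\tilde f}$ is finite. It is concave because models can be mixed, and upper semicontinuous by the compactness fact. By the Fenchel–Moreau theorem, it is the infimum of its continuous affine majorants. For $\varepsilon>0$, there is therefore a continuous $\tilde\ell$ with

$$\int\tilde\ell\,dP\le\Psi_{\tilde f}(P)+\varepsilon,\qquad \int\tilde\ell\,dP'\ge\Psi_{\tilde f}(P')\quad\text{for all }P'.$$

Taking $P'=Q_\zeta$ with a constant latent variable gives $\int\tilde\ell\,dQ_\zeta\ge\int\langle\tilde f(x),x-u\rangle\,dQ_\zeta$.

For general $f$, choose $\tilde f$ with $\|f-\tilde f\|_{L^2(P)}\le\varepsilon$, and set

$$\ell=\tilde\ell+\frac{\|f-\tilde f\|^2}{2\varepsilon}+\frac\varepsilon2\|x\|^2 .$$

Young's inequality and $\int\|x-u\|^2dQ_\zeta\le\int\|x\|^2dQ_\zeta$ give

$$\int\big(\langle f(x),x-u\rangle-\ell(x)\big)\,dQ_\zeta\le0\quad\text{for every }\zeta. \tag{7}$$

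Since $\Psi_{\tilde f}(P)\le\Psi_f(P)+\varepsilon\|x\|_{L^2}$, we also have $\mathbb E\ell\le\Psi_f(P)+O(\varepsilon)$.

**Step 3: Construction of the critic.** Let $G_\zeta$ be the multi-affine interpolant of the integrand in (7) at the vertices of $\zeta$, taken constant in coordinates with $\alpha_j=\beta_j$. Then (7) says $G_\zeta(u)\le0$. Define

$$b_j(x,\zeta)=\partial_jG_\zeta(x_1,\dots,x_{j-1},u_j,\dots,u_m).$$

This is Borel and does not depend on $x_j$. Telescoping gives $\langle b,x-u\rangle=G_\zeta(x)-G_\zeta(u)$. At each vertex,

$$\langle f(x)-b,x-u\rangle=\ell(x)+G_\zeta(u)\le\ell(x).$$

Thus $\ell_b\le\ell$. Letting $\varepsilon\to0$ and using (1) proves the first equality in (a).

**Step 4: Plain models.** Start from a box model as in Step 1. We encode $\zeta$ in a small perturbation of $u$.

For each open interval $I$ with rational endpoints, choose a Cantor set $N_I\subset I$, so that these sets are pairwise disjoint and null for the law of every $u_j$. This can be done inductively. Finitely many Cantor sets leave a subinterval of $I$ free, and that subinterval contains uncountably many disjoint Cantor sets. Fix Borel injections $\iota_I$ from the space of boxes into $N_I$.

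If $u$ is a vertex, put $y'=u$. Otherwise take the first $j$ with $\alpha_j<u_j<\beta_j$. In a fixed enumeration, take the first intervals $I^-,I^+\subset(\alpha_j,\beta_j)$ that lie to the left and right of $u_j$, respectively, and within distance $\varepsilon$ of it. Form $y'$ by replacing $u_j$ with $\iota_{I^-}(\zeta)$ or $\iota_{I^+}(\zeta)$, with probabilities that preserve its mean. Draw $x$ from $Q_{(\alpha,y',\beta)}$.

The law $Q_\zeta$ is affine in $u_j$, so the law of $(x,\zeta)$ is unchanged. Almost surely, one of two cases holds:

- No entry of $y'$ lies in $\bigcup_IN_I$, and $x=y'$.
- Exactly one entry does, and it determines $\zeta$.

The pixels are therefore independent given $y'$, with mean $y'$. Since $\|y'-u\|\le\varepsilon$, the value of (1) changes by at most $2\varepsilon\|f\|_{L^2}$. This completes (a).

**Step 5: The minimizer.** Let $\mathcal F$ be the set of posterior means. Mixing two models for the same $P$ mixes their posterior means, so $\mathcal F$ is convex. The posterior mean $h$ is characterized by $\mathbb E\langle\varphi(x),h(x)\rangle=\mathbb E\langle\varphi(x),x'\rangle$ for bounded continuous $\varphi$. The compactness fact with $P_i=P$ therefore shows that $\mathcal F$ is closed.

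In a model with posterior mean $h$, we have $R(f)=R(h)+\|f-h\|_{L^2}^2$. Since $T(g)=V$, part (a) gives

$$\mathcal L^\star(f)=V+\sup_{h\in\mathcal F}\big(\|f-h\|_{L^2}^2-\|g-h\|_{L^2}^2\big).$$

Choosing $h=f^\circ$ gives $\mathcal L^\star(f)\ge V-\|g-f^\circ\|_{L^2}^2+\|f-f^\circ\|_{L^2}^2$. The projection inequality

$$\|g-h\|_{L^2}^2\ge\|g-f^\circ\|_{L^2}^2+\|f^\circ-h\|_{L^2}^2$$

shows that equality holds at $f=f^\circ$. This proves (b).

If $R(g)=0$ in some model, then $g\in\mathcal F$. Conversely, if $g=\mathbb E[y\mid x]$ in some model, then

$$0=\mathbb E\langle e,y-g\rangle=\mathbb E\langle n,y-g\rangle+R(g)=R(g).$$

This proves (c). ∎

## Appendix D: Proof of Theorem 3

Write $F(D)=\operatorname{tr}(2D-D\Sigma^{-1}D)$. Each feasible $D$ defines a model with independent $y\sim N(\mu,\Sigma-D)$ and $n\sim N(0,D)$. Its posterior mean is $f_D=x-D\Sigma^{-1}(x-\mu)$, and $T(f_D)=F(D)$. Hence $\mathcal L(f)\ge\mathcal L^\star(f)\ge F(D)$ for all $f$.

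Let $D$ maximize $F$, and put $a_j=1-D_{jj}(\Sigma^{-1})_{jj}$. This number is both $\frac12\partial F/\partial D_{jj}$ and the coefficient of $x_j$ in $(f_D)_j$. By first-order optimality, $D$ maximizes $\sum_ja_jD'_{jj}$ over feasible $D'$.

This semidefinite program is strictly feasible. Strong duality gives $Y\succeq0$ with $Y_{jj}\ge a_j$ and $\operatorname{tr}(Y\Sigma)=\sum_ja_jD_{jj}$. By Lemma 1,

$$\mathcal L(f_D)\le\operatorname{tr}(D\Sigma^{-1}D)+2\operatorname{tr}(Y\Sigma)=F(D).$$

This proves the first assertion.

Now let $\Sigma=K+\sigma^2I$ with $K$ singular and circulant. The matrix $K\Sigma^{-1}$ of $f^*$ has constant diagonal $a\ge0$. The projector $\Pi$ onto $\ker K$ has constant positive diagonal. Apply Lemma 1 with $Y=a\Pi/\Pi_{11}$. Since $Y(y-\mu)=0$, identity (6) gives $\mathcal L(f^*)=T(f^*)$. Any other denoiser has $\mathcal L(f)\ge T(f)>T(f^*)$.

Finally, $V=m/(\Sigma^{-1})_{11}$ and $R^*=m\sigma^2-m\sigma^4(\Sigma^{-1})_{11}$. Thus $R(g)=V-m\sigma^2$ equals (3). For $K=t(I-\mathbf 1\mathbf 1^\top/m)$ and $t\to\infty$, we have $R^*\to(m-1)\sigma^2$, so the ratio tends to $m$. ∎

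## Appendix E: Proof of Theorem 4

We write $\lesssim$ for inequalities up to constants depending on $k,B,q$. The next lemma is a special case of the coherence criterion in [12]. We include a proof that also gives measurability.

**Lemma 2.** *If an orthogonal projector $\Pi$ has $\Pi_{jj}\le1/4$ for all $j$, there is $Y_0\succeq0$ with unit diagonal and $Y_0\Pi=0$. It can be chosen continuously in $\Pi$.*

*Proof.* We have $\sum_{i\ne j}\Pi_{ij}^2=\Pi_{jj}(1-\Pi_{jj})$. Hence the map

$$\omega_j\mapsto\frac{1-\sum_{i\ne j}\Pi_{ij}^2\,\omega_i}{(1-\Pi_{jj})^2}$$

sends $[0,2]^q$ into itself and is a $1/3$-contraction in the maximum norm. With its fixed point $\omega$, take $Y_0=(I-\Pi)\operatorname{diag}(\omega)(I-\Pi)$. ∎

Fix a block $J$. Let a subscript $0$ on $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denote conditioning on $x_{J^c}$, and put

$$\hat\theta=\mathbb E_0\theta,\qquad\Gamma=\operatorname{Cov}_0(\theta),\qquad M_p=\mathbb E_0\|\theta-\hat\theta\|^p .$$

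Note that $M_2^3\le M_6$, $M_2M_4\le M_6$ and $M_2\lesssim1$.

**Step 1: The context locates the image.** Let $\tilde\theta$ be a measurable least-squares estimate of $\theta$ over $\Theta$ from $x_{J^c}$. By (A2), the least-squares inequality and convexity of $\Theta$,

$$m\|\tilde\theta-\theta\|^2\lesssim\sum_{j\notin J}n_j\big(\Phi_j(\tilde\theta)-\Phi_j(\theta)\big)\le\|\tilde\theta-\theta\|\,Z,\qquad Z=\sup_{t\in\Theta}\Big\|\sum_{j\notin J}n_j\nabla\Phi_j(t)\Big\|.$$

Condition on $\theta$ and symmetrize the sum with independent signs. Given $n$, each coordinate of the resulting process is sub-Gaussian at scale $B\|n\|$, with increments at scale $B\|n\|\|t-t'\|$. Dudley's entropy bound on the bounded set $\Theta\subset\mathbb R^k$ gives $\mathbb EZ^6\lesssim\mathbb E\|n\|^6\le Bm^3$. Since $\theta-\hat\theta=(\theta-\tilde\theta)-\mathbb E_0(\theta-\tilde\theta)$, we obtain

$$\mathbb EM_6\le64\,\mathbb E\|\tilde\theta-\theta\|^6\lesssim m^{-3}. \tag{8}$$

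**Step 2: A denoiser at which the bound is nearly exact.** For $j\in J$, set

$$G_j=\nabla\Phi_j(\hat\theta),\qquad t_j=G_j^\top\Gamma G_j,\qquad\Lambda_j=\mathbb E_0n_j^2\in[1/B,B],\qquad a_j=t_j/\Lambda_j .$$

Define $f_j=g_j+a_je_j$, and do the same in every block. Let $G$ have rows $G_j^\top$, and let $A=\operatorname{diag}(a)$.

We claim that for each $\theta$ and each unit vector $w$, at least $3q/4$ pixels of $J$ satisfy $|\langle\nabla\Phi_j(\theta),w\rangle|\ge1/B$. For interior $\theta$, take difference quotients in (A2) along a sequence on which the set of pixels is constant. Boundary points follow by continuity in the same way.

Suppose that $\Gamma\ne0$. The claim, applied to a top eigenvector, gives $a_j\ge\|\Gamma\|/B^3$ on at least $3q/4$ pixels. Intersecting this set with the set for an arbitrary $w$ gives

$$G^\top AG\succeq\frac{q\|\Gamma\|}{2B^5}\,I .$$

Also, $a_j\le B^3\|\Gamma\|$. The projector onto the range of $A^{1/2}G$ therefore has diagonal entries

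$$a_jG_j^\top(G^\top AG)^{-1}G_j\le2B^{10}/q\le1/4.$$

Take $Y_0$ from Lemma 2 and put $Y=A^{1/2}Y_0A^{1/2}$. If $\Gamma=0$, put $Y=0$. In both cases $Y\succeq0$, $Y_{jj}=a_j$ and $YG=0$.

By Taylor's theorem, $y_J=\Phi_J(\hat\theta)+G(\theta-\hat\theta)+\eta$ with $\|\eta\|\lesssim\|\theta-\hat\theta\|^2$. Apply Lemma 1 with $\mu=\Phi_J(\hat\theta)$. The block contributes to the remainder in (6) the amount

$$2\,\mathbb E\,\eta^\top Y\eta\le2\,\mathbb E\big[\operatorname{tr}(Y)\|\eta\|^2\big]\lesssim\mathbb E[M_2M_4]\lesssim m^{-3}.$$

Summing over blocks gives

$$\mathcal L(f)-T(f)\lesssim m^{-2}. \tag{9}$$

**Step 3: The rest of the block carries little information.** Fix $j\in J$ and condition on $x_{J^c}$. Let $\nu_\theta$ be the law of $\xi=x_{J\setminus\{j\}}$ given $\theta$, and let $\bar\nu=\mathbb E_0\nu_\theta$. The quantity $1+\chi^2$ is multiplicative over products, so $\chi^2(\nu_\theta\|\nu_{\theta'})\lesssim\|\theta-\theta'\|^2$. Convexity in the second argument gives $\mathbb E_0\chi^2(\nu_\theta\|\bar\nu)\lesssim M_2$.

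For bounded $\phi(\theta)$, put $W_\phi=\mathbb E_0[\phi\mid\xi]-\mathbb E_0\phi$. Since $W_\phi$ is centered, Cauchy–Schwarz gives

$$\big(\mathbb E_0[W_\phi\mid\theta]\big)^2\le\chi^2(\nu_\theta\|\bar\nu)\;\mathbb E_0W_\phi^2 .$$

Moreover, $\mathbb E_0W_\phi^2=\operatorname{Cov}_0(\phi,\mathbb E_0[W_\phi\mid\theta])$. A second application of Cauchy–Schwarz yields

$$\mathbb E_0W_\phi^2\lesssim M_2\operatorname{Var}_0(\phi). \tag{10}$$

Let $s_j^2=\mathbb E[n_j^2\mid x_{-j}]$. Taking $\phi=\operatorname{Var}(x_j\mid\theta)$ gives

$$\mathbb E_0(s_j^2-\Lambda_j)^2\lesssim M_2. \tag{11}$$

Next let $\delta=y_j-\mathbb E_0y_j$, $\kappa=\mathbb E_0\delta^2$, $W=W_\delta$ and $H=W_{\delta^2}$. Then $\tau_j^2=\kappa+H-W^2$. Since $\tau_j^2\ge0$, we have $W^4\le\kappa W^2+HW^2$, and hence $W^4\le2\kappa W^2+H^2$. By (10) and (A1),

$$\mathbb E_0(\tau_j^2-\kappa)^2\lesssim\mathbb E_0H^2+\kappa\,\mathbb E_0W^2\lesssim M_2M_4+M_2^3 .$$

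Also, $\kappa-t_j=\operatorname{Cov}_0(\eta_j,\,y_j+\langle G_j,\theta\rangle)$, so $(\kappa-t_j)^2\lesssim M_4M_2$. Therefore

$$\mathbb E_0(\tau_j^2-t_j)^2\lesssim M_6. \tag{12}$$

**Proof of (a).** We have $v_j=\tau_j^2+s_j^2\ge1/B$, and

$$\mathbb E[(f_j-y_j)^2\mid x_{-j}]=\tau_j^2-\frac{\tau_j^4}{v_j}+\frac{(a_jv_j-\tau_j^2)^2}{v_j}. \tag{13}$$

The first two terms form the conditional risk of $f_j^{\rm or}$. For the last term, write

$$a_jv_j-\tau_j^2=a_j\tau_j^2+a_j(s_j^2-\Lambda_j)+(t_j-\tau_j^2).$$

We have $a_j\lesssim M_2$ and $\mathbb E_0\tau_j^4\lesssim M_4$. Together with (11) and (12), this gives $\mathbb E_0(a_jv_j-\tau_j^2)^2\lesssim M_6$. By (8), $R(f)-R(f^{\rm or})\lesssim m^{-2}$. Combining this with (9) proves the first statement. The second follows from $T\le\mathcal L$.

**Proof of (b).** Let $X$ be bounded and centered with variance $\tau^2$, and observe $\sqrt sX+N$ with independent standard normal $N$. Proposition 9 of [17] states

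$$\operatorname{mmse}'(s)=-\mathbb E\mu_2^2,\qquad\operatorname{mmse}''(s)=\mathbb E[2\mu_2^3-\mu_3^2],$$

where $\mu_i$ is the $i$th central posterior moment. Since $\mathbb E\mu_3^2\le64\,\mathbb EX^6$, Taylor's theorem gives

$$\operatorname{mmse}(s)\ge\tau^2-s\tau^4-32s^2\,\mathbb EX^6.$$

The best affine estimator has risk $\tau^2/(1+s\tau^2)\le\tau^2-s\tau^4+s^2\tau^6$. Its excess risk is thus at most $33s^2\,\mathbb EX^6$.

Apply this given $x_{-j}$, with $X=y_j-g_j$ and $s=1/\operatorname{Var}(n_j)\le B$. By (8),

$$\mathbb E(y_j-g_j)^6\le64\,\mathbb E\big(y_j-\Phi_j(\hat\theta)\big)^6\lesssim m^{-3}. \tag{14}$$

Summing over $j$ proves (b).

**Proof of (c).** Choose $h\in\mathbb R^k$ with $\|h\|=c_0/\sqrt m$, where $0<c_0\le1/(2B)$ and $e^{Bc_0^2}\le2$. Let $t$ lie in the concentric ball of half the radius. By (A3), the laws of $x$ at $t$ and $t+h$ have $\chi^2$-divergence at most $1$, and hence total variation distance at most $1/2$. For any denoiser, the sum of its risks at these two parameters is therefore at least

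$$\tfrac14\|\Phi(t+h)-\Phi(t)\|^2\ge\frac{3c_0^2}{16B^2}.$$

Integrating over $t$ gives $R^*\gtrsim1$. Since $V\lesssim m$, equation (13) and Cauchy–Schwarz give

$$V-T(f^{\rm or})=\sum_j\mathbb E\frac{\tau_j^4}{v_j}\ge\frac{R(g)^2}V\gtrsim\frac1m .$$

**Proof of (d).** Let $J$ now be any mask. Put $R_J=\sum_{j\in J}\mathbb E\tau_j^2$ and $V_J=\|e_J\|_{L^2}^2=\sigma^2|J|+R_J$. By (14), $R_J\lesssim|J|/m$. For $\lambda\ge\sigma$,

$$\big(\sqrt{V_J}-\lambda\sqrt{|J|}\big)_+^2\le\frac{R_J^2}{4\sigma^2|J|}\le\frac{R_J^2}{4V_J}+\frac{C|J|}{m^3}\le\frac14\sum_{j\in J}\mathbb E\frac{\tau_j^4}{v_j}+\frac{C|J|}{m^3}.$$

Substituting into (4) gives $U_\lambda(f)\ge V-\frac14\big(V-T(f^{\rm or})\big)-Cm^{-2}$, which is (d). ∎
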